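# Transference of Hybrid Attitude Controllers to Dual Quaternions: Stability and Translation Overshoot

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether the principle of transference applies to feedback: does a quaternion attitude controller, evaluated over the dual numbers, stabilize the pose? We consider hybrid controllers that are smooth in each mode and whose jumps change only the mode. When the target equilibria lie outside the jump set, global asymptotic stability transfers exactly if their linearizations are Hurwitz. The price is paid in the translation. Under the standard sign hysteresis with parameter $\delta$, every transferred stabilizer that holds the target moves some initial poses away from it, and we determine the least possible overshoot exactly. For laws that switch only at the initial time, it is $1/\sqrt{1-\delta^2}$. This obstruction comes from the shape of the switching surface. For small $\delta$, a slightly corrugated surface admits a transferred law with one bit of memory under which the distance to the target decreases monotonically and exponentially. An explicit law with eight modes has the same property.

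## 1. Introduction

The principle of transference turns algebraic statements about rotations into statements about rigid motions by replacing real numbers with dual numbers [1]. It suggests a direct way to design a pose controller: take an attitude controller and make the same replacement.

Kussaba, Figueredo, Ishihara and Adorno [2] discussed this idea when they extended the hysteresis-based attitude controller of Mayhew, Sanfelice and Teel [3] to unit dual quaternions. They observed that a Lyapunov proof cannot be transferred, because a Lyapunov function must take real values. They designed a different feedback and analyzed it from scratch.

Their observation concerns the proof, and it leaves a question about the controller. If the feedback itself is transferred, does it work, and can it do as well as a feedback designed for the pose? To our knowledge, this has not been asked for a general class of controllers.

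### *Contributions*

We first settle stability by a short argument (Theorem 1). We then show that, without switching, a transferred law cannot bring the mean cubed distance to the target below its initial value (Theorem 2). The main results are the following.

1. Under the switching logic of [2, 3], we find the exact minimum of the translation overshoot over all transferred stabilizers that hold the target, static or dynamic (Theorem 4). It exceeds one for every $\delta$, whereas the controller of [2] has no overshoot.
2. For small $\delta$, a small deformation of that logic removes the overshoot without adding memory (Theorem 7). This construction is not fully explicit, so we also give a closed-form law with eight modes (Theorem 9).

All statements on overshoot concern noise-free solutions.

### *Notation*

| Symbol | Meaning |
|---|---|
| $\mathcal S^3$, $\mathcal S^2$ | unit quaternions, unit pure quaternions |
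| $\langle\cdot,\cdot\rangle$, $\lVert\cdot\rVert$ | Euclidean inner product and norm |
| $\mathrm d$ | differential |
| $\nabla$, $\nabla^2$ | gradient and Hessian on the round sphere |
| $B_r$ | closed geodesic ball of radius $r$ about $1$ in $\mathcal S^3$ |
| GAS | stable, with all maximal solutions complete and convergent |

## 2. Preliminaries

### 2.1. Quaternions and dual quaternions

An attitude is a unit quaternion $q=\eta+\mu$, with real part $\eta$ and imaginary part $\mu$. A pose is a unit dual quaternion
$$\underline q=q+\varepsilon q',\qquad q'=\eta'+\mu'=\tfrac12qp,\qquad\varepsilon^2=0,$$
where the pure quaternion $p$ is the translation in the body frame. Thus $q'$ is an arbitrary tangent vector to $\mathcal S^3$ at $q$. The target is $\underline q=\pm1$, and the distance to the target position is $\|p\|=2\|q'\|$.

The kinematic equation is $\dot{\underline q}=\frac12\underline q\,\underline\omega$, with twist $\underline\omega=\omega+\varepsilon\omega'$ and $\omega'=\dot p+\omega\times p$. Since $\mu'=\frac12(\eta p+\mu\times p)$,
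$$\frac{d}{dt}\|p\|^2=2\langle p,\omega'\rangle,\qquad 2\langle p,\mu'\rangle=\eta\|p\|^2.\tag{1}$$

### 2.2. Transferred control laws

An *attitude law* has a mode $h$ in a finite set $H$ and a continuous state $z\in\mathbb R^m$, where $m\ge0$. The state $z$ may contain filters, a clock or the angular velocity. With $x=(q,z)$, the closed loop is the hybrid system [4]
$$\begin{aligned}&\dot q=\tfrac12q\,\kappa_h(x),\quad\dot z=g_h(x),&&(x,h)\in C,\\&x^+=x,\quad h^+\in G(x,h),&&(x,h)\in D.\end{aligned}\tag{2}$$
The maps $\kappa_h$ and $g_h$ are smooth. The sets $C$ and $D$ are closed and cover the state space, and $G$ has a closed graph and nonempty values on $D$. We abbreviate the flow as $\dot x=f_h(x)$.

A smooth function is evaluated over the dual numbers by the rule $\kappa(x+\varepsilon x')=\kappa(x)+\varepsilon\,\mathrm d\kappa(x)x'$. For polynomials, this is plain substitution. The *transferred law* is
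$$\underline\omega=\kappa_h(\underline x),\qquad\dot{\underline z}=g_h(\underline x),\qquad\underline x=x+\varepsilon x',$$
with the switching of (2) applied to the primary part $x$. By the product rule, its closed loop flows according to
$$\dot x=f_h(x),\qquad\dot x'=\mathrm df_h(x)\,x'.\tag{3}$$

**Theorem 1.** *Let $\mathcal A$ be a finite set of equilibria of (2), disjoint from $D$. The set $\{(x,h)\in\mathcal A,\ x'=0\}$ is GAS for the transferred law if and only if $\mathcal A$ is GAS for (2) and the linearization at each point of $\mathcal A$ is Hurwitz. In that case, the stability is robust in the sense of Theorem 10 of the Appendix.*

*Proof.* The second equation of (3) is linear in $x'$, and jumps do not change $x'$. Hence each solution of (2) lifts uniquely, on the same hybrid time domain, for every initial $x'$.

For necessity, take $x'=0$ to obtain the first condition, and take $x$ at an equilibrium to obtain the second.

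For sufficiency, choose coordinates near each equilibrium and a quadratic Lyapunov function for its linearization. By continuity, this function of $x'$ decays exponentially while $(x,h)$ stays in a small neighborhood of the equilibrium. Take these neighborhoods disjoint from each other and from $D$.

By Theorem 10, the solutions of (2) from a compact set $K$ stay in a compact set. They also lie in these neighborhoods for $t+j\ge T_K$, after which they do not jump. Before that time, $\|x'\|$ grows by a bounded factor. Therefore
$$\|x'(t,j)\|\le M_Ke^{-\lambda t}\|x'(0,0)\|$$
for some $M_K,\lambda>0$. This gives attractivity. Taking $K$ to be a neighborhood of $\mathcal A$ gives stability, and Theorem 10 then gives robustness. ∎

When discussing transients, we initialize the controller at a fixed real vector $\underline z(0)=z_0$. For a given mode, let $\Phi_t(q_0)$ be the attitude component of the flow of $f_h$ from $(q_0,z_0)$. By (3), until the first jump,
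$$q'(t)=\mathrm d\Phi_t(q_0)\,q'(0).\tag{4}$$
The translation of a transferred loop therefore measures the sensitivity of the attitude loop to its initial condition.

### 2.3. Topological constraints

Continuous feedback cannot stabilize a pose globally [2, 5], although it can achieve convergence from almost every initial pose. For transferred laws, the failure is also visible on average. The proof uses the degree and a classical averaging over geodesics, as in [6].

**Theorem 2.** *Consider a transferred law with one mode, no jumps and complete solutions. Let $q(0)$ be uniformly distributed on $\mathcal S^3$, and let $t\ge0$.*

*(a) If $p(0)$ is independent of $q(0)$ and uniform on the sphere of radius $d$, then $\mathrm E\|p(t)\|^3\ge d^3$. Equality holds for $\kappa=-k\mu$.*

*(b) If $\kappa$ and $g$ are even in $q$, so that the attitude law is defined on $\mathrm{SO}(3)$, then $\mathrm E\|p(t)\|\ge\|p(0)\|$ for every fixed $p(0)$.*

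*Proof.* (a) Let $J=\mathrm d\Phi_t(q_0)$ and let $\xi$ be a uniform unit tangent vector at $q_0$. Jensen's inequality and the inequality of arithmetic and geometric means give
$$\mathrm E_\xi\|J\xi\|^3\ge\left(\tfrac13\operatorname{tr}J^TJ\right)^{3/2}\ge\det J.$$
The mean of $\det J$ over $q_0$ is the degree of $\Phi_t$, which is one because $\Phi_0$ is the identity. Now apply (4).

For $\kappa=-k\mu$, (1) gives $\frac d{dt}\|p\|^2=-k\eta\|p\|^2$. Thus $J$ is conformal and orientation-preserving, and both inequalities are equalities.

(b) Write $p(0)=\|p(0)\|u$ with $u\in\mathcal S^2$. The map $\Phi_t$ is odd. The curve $s\mapsto\Phi_t(q_0e^{su})$, $0\le s\le\pi$, therefore joins antipodal points and has length at least $\pi$. Right multiplication preserves the uniform measure, so averaging over $q_0$ gives $\pi\,\mathrm E\|\mathrm d\Phi_t(q_0)(q_0u)\|\ge\pi$. Apply (4) again. ∎

For example, the transfer of $\kappa=-k\eta\mu$, with $k>0$, drives $p$ to zero whenever $\eta(0)\ne0$. Yet its mean distance to the target never falls below the initial distance.

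## 3. Prior work on pose stabilization and contraction

Both [2] and [3] use the *sign hysteresis* with parameter $\delta\in(0,1)$:
$$H=\{\pm1\},\qquad C=\{h\eta\ge-\delta\},\qquad D=\{h\eta\le-\delta\},\qquad h^+=-h.\tag{5}$$
The attitude law of [3], with scalar gain $k>0$, is $\omega=-kh\mu$. Its transfer is
$$\underline\omega=-kh(\mu+\varepsilon\mu'),\tag{6}$$
which is globally stabilizing by Theorem 1.

The law of [2] is instead $\underline\omega=-k_1h\mu-\varepsilon k_2\eta\mu'$. By (1), it satisfies $\frac d{dt}\|p\|^2=-k_2\eta^2\|p\|^2$, so the distance to the target never increases.

Individual pose controllers have often been modeled on attitude controllers and then analyzed separately; see the review [7] and the hybrid designs of [8]. The logarithmic law, whose trajectories are screw motions, is treated in [9, 10].

System (3) is the basic object of contraction analysis [11, 12], where its link with exponential stability is well known for smooth systems. Theorem 1 adapts that link. The closest negative result we know is due to Harapanahalli and Coogan [13]: a region on which a vector field strictly contracts the round metric contains no great circle. It gives no lower bound on the expansion.

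In the positive direction, Jost, Xin and Yang [14] constructed strictly convex functions on compact sets that avoid a closed half-equator. A closed half-equator of $\mathcal S^3$ meets its antipodal image. Such a set and its antipodal image therefore cannot cover the sphere, as a sign-symmetric one-bit controller requires.

## 4. Least overshoot under sign hysteresis

Call a transferred law with logic (5) *admissible* if:

- the set $\{\underline q=h,\ \underline z=z^*\}$ is GAS for some $z^*\in\mathbb R^m$;
- it *holds the target*, meaning that the solution from $(q,z,h)=(1,z_0,1)$ has $q\equiv1$.

The second condition is automatic for static laws, and whenever $z_0=z^*$. The *overshoot* of the law is
$$\Gamma=\sup\frac{\|p(t,j)\|}{\|p(0,0)\|},$$
taken over all times and all solutions with $\underline z(0,0)=z_0$ and $p(0,0)\neq0$.

In mode $h=1$, the flow set in $\mathcal S^3$ is $B_R$, where $R=\arccos(-\delta)>\pi/2$. To shrink this ball to a point, the flow must first stretch its boundary. The next lemma makes this precise by the sweep-out argument familiar from min-max theory.

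**Lemma 3.** *Let $\pi/2<r<\pi$. Suppose that $\Phi_t$ is defined on $B_r$ for all $t\ge0$ and converges uniformly to $1$ there. Then, at some time $t$, the mean of $\|\mathrm d\Phi_t\,\xi\|^2$ over the unit vectors $\xi$ tangent to $\partial B_r$ is at least $1/\sin^2r$.*

*Proof.* The set $\Sigma_t=\Phi_t(\partial B_r)$ is compact and has zero volume. Since $\Phi_t$ need not be injective, we use the Brouwer degree and put
$$E_t=\{y\notin\Sigma_t:\ \deg(\Phi_t,B_r,y)\ne0\}.$$
The degree is locally constant in $(t,y)$ as long as $y\notin\Sigma_t$. Hence $E_t$ is open and $\partial E_t\subset\Sigma_t$. By dominated convergence, the volume of $E_t$ is continuous in $t$.

The set $E_0$ is the interior of $B_r$ and has more than half the volume of $\mathcal S^3$. The volume of $E_t\subset\Phi_t(B_r)$ tends to zero. At some time it is exactly half, and then Theorem 11 gives $\operatorname{area}\Sigma_t\ge4\pi$.

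Let $\sigma_1,\sigma_2$ be the singular values of $\mathrm d\Phi_t$ on the tangent planes of $\partial B_r$. By the area formula,
$$4\pi\le\int_{\partial B_r}\sigma_1\sigma_2\le\int_{\partial B_r}\frac{\sigma_1^2+\sigma_2^2}2.$$
Divide by the area $4\pi\sin^2r$ of $\partial B_r$. ∎

**Theorem 4.** *Let $\delta\in(0,1)$ and $R=\arccos(-\delta)$.*

*(a) Among admissible laws for which no solution starting outside $D$ ever jumps, the minimum overshoot is*
$$\Gamma_1(\delta)=\frac1{\sqrt{1-\delta^2}}.$$
*It is attained by (6).*

*(b) Among all admissible laws, the minimum overshoot is*
$$\Gamma_*(\delta)=\frac1{\sin\rho}>1,$$
*where $\rho$ is the unique solution of $\rho=R\sin\rho$ in $(\pi/2,R)$.*

*Proof.* (a) Let $\pi/2<r<R$. The solutions from $B_r$ with $h=1$ never jump, and they converge uniformly by Theorem 10. Lemma 3 and (4) give $\Gamma\ge1/\sin r$. Letting $r\to R$ proves the lower bound.

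Under (6), $h\eta$ is nondecreasing, so a jump can occur only at $t=0$. Along flows,
$$\tfrac d{dt}\|p\|^2=-kh\eta\|p\|^2,\qquad\tfrac d{dt}\|\mu\|^2=-kh\eta\|\mu\|^2.$$
If the flow starts with $h\eta\ge0$, then $\|p\|$ never increases. Otherwise it starts with $-\delta\le h\eta<0$, and
$$\frac{\|p(t)\|}{\|p(0)\|}=\frac{\|\mu(t)\|}{\|\mu(0)\|}\le\frac1{\sqrt{1-\delta^2}}.$$

(b) On $[\pi/2,R]$, the function $r/\sin r$ increases from $\pi/2$ to $R/\sin R>R$. Thus $\rho$ exists and is unique. Put $L=R/\rho=1/\sin\rho$.

*Lower bound.* Suppose that $\Gamma<L$. Let $T>0$ be the supremum of the times up to which no solution from $B_\rho$ with $h=1$ meets $D$.

For $t<T$, (4) gives $\|\mathrm d\Phi_t\|\le\Gamma$ on $B_\rho$. Since $\Phi_t(1)=1$, integration along radii gives $\Phi_t(B_\rho)\subset B_{\Gamma\rho}$, where $\Gamma\rho<R$. These solutions remain in a compact set, so they need a uniformly positive time to travel from $B_{\Gamma\rho}$ to $\partial B_R$. Hence $T=\infty$. Lemma 3 now gives $\Gamma\ge1/\sin\rho=L$, a contradiction.

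*Attainment.* The optimal law first pushes the worst attitudes across the switching surface. Write $hq=\cos r+n\sin r$, with $r\in[0,\pi]$ and $n\in\mathcal S^2$, and take
$$\omega=2\ell(z)\,rn,\qquad\dot z=-z,\qquad z_0=1.$$
The map $rn=\log(hq)$ is smooth for $r<\pi$. We modify it near $r=\pi$, outside the flow set, to make it smooth everywhere. Choose $\ell$ smooth, bounded and equal to $-1$ near $0$, such that
$$\Lambda(t)=\exp\int_0^t\ell(e^{-s})\,ds$$
increases strictly from $1$ to $L$ on $[0,1]$ and decreases afterwards.

Along flows, $\dot r=\ell(z)r$ and $\dot n=0$. A jump replaces $r$ by $\pi-r\le\pi-R<R$, so successive jumps are separated by a uniformly positive time. From any initial state, eventually $\ell(z)=-1$, and $r$ then decays exponentially. The linearizations at the targets equal $-I$, and $r=0$ is invariant. By Theorem 1, the transferred law is admissible.

We now bound its overshoot. After discarding a possible jump at $t=0$, assume $r_0=r(0)\le R$. If $r_0=0$, then $q'$ is simply multiplied by $\Lambda(t)\le L$.

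Otherwise, split $q'$ into its component along $\nabla\eta$ and the orthogonal component. This splitting does not depend on $h$, and jumps preserve $\sin r$. The metric is $dr^2+\sin^2r\,\|dn\|^2$, so the norms of the two components are multiplied by $\Lambda(t)\le L$ and by $\sin r(t)/\sin r_0$, respectively. It remains to show that $\sin r(t)\le L\sin r_0$.

- If $r_0\le\pi/2$, then $r=\Lambda r_0\le L\pi/2<R$, so there is no jump. Moreover, $\sin(\Lambda r_0)\le\max\{1,\Lambda\}\sin r_0$.
- If $\pi/2<r_0\le\rho$, then $L\sin r_0\ge1$.
- If $r_0>\rho$, then $r$ increases to $R$ at a time $t_1<1$, and meanwhile $\sin r\le\sin r_0$. After the jump, $r=(\pi-R)\Lambda(t)/\Lambda(t_1)$. The first case, started from $\pi-R$, gives $\sin r\le L\sin R\le L\sin r_0$.

Thus $\Gamma\le L$. ∎

**Remark 5.** Theorem 4 gives a quantitative meaning to the assertion in [2] that their design is not a consequence of transference. No admissible transferred law with the same logic matches its overshoot $\Gamma=1$, whatever gains or internal states are used.

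## 5. Transferred hybrid laws without overshoot

In view of Theorems 2 and 4, one might expect every robust transferred law to overshoot. We show that this is false, even with one bit of memory.

For a smooth function $v$ on $\mathcal S^2$, put $A[v]=\nabla^2v+vI$. If $v>0$, this form cannot be negative definite along a whole great circle, since $\int(v''+v)>0$ there. The next lemma shows that it can still be negative definite at one point, at least, of each antipodal pair. Let
$$\phi(y)=y_1^3+y_2^3+y_3^3.$$

**Lemma 6.** *There are $N,b>0$ and a smooth function $v>0$ on $\mathcal S^2$ such that $A[v]$ is negative definite wherever $b\sin(N\phi)\le3$.*

*Proof.* Put $Y=y\times\nabla\phi$ and $\psi=\nabla^2\phi(Y,Y)$, a polynomial in $y$. At a regular point of $\phi$, the value of $\psi$ is $\pm\|\nabla\phi\|^3$ times the geodesic curvature of the level curve. At a critical point, $\psi=0$. There are finitely many critical points, since their nonzero coordinates must be equal.

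Fix $c\in[-1,1]$. We claim that the real algebraic set $P_c=\{\phi=c,\ \psi=0\}$ is finite. Otherwise it contains a smooth arc of regular points, which must be an arc of a great circle. By analyticity, $\phi=c$ on the whole circle, and $c=0$ because $\phi$ is odd. The cubic form then has a linear factor. This is impossible, because the Fermat cubic is nonsingular and hence irreducible.

Choose a smooth $u>0$ on $\mathcal S^2$ that equals $1-\operatorname{dist}(\cdot,y)^2$ near each $y\in P_c$. Then $A[u]=-I$ on $P_c$. Put
$$v_c=u-\alpha\psi\,(\phi-c)-\beta(\phi-c)^2.$$
On the level set $\{\phi=c\}$, we have $v_c=u>0$ and
$$-A[v_c](\xi,\xi)=-A[u](\xi,\xi)+\alpha\psi\nabla^2\phi(\xi,\xi)+2\alpha\,\mathrm d\psi(\xi)\,\mathrm d\phi(\xi)+2\beta\,\mathrm d\phi(\xi)^2.$$

Consider first the compact set of unit vectors $\xi$ over this level set with $\mathrm d\phi(\xi)=0$. There, $\psi\nabla^2\phi(\xi,\xi)$ equals $\psi^2/\|Y\|^2$ at regular points and zero at critical points. It is thus nonnegative and vanishes only over $P_c$. By Lemma 12, the displayed expression is positive on these vectors for large $\alpha$.

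Fix such an $\alpha$. By Lemma 12 again, for large $\beta$ the expression is positive on all unit vectors over the level set. By compactness, $v_c>0$ and $A[v_c]<0$ on $\phi^{-1}(I_c)$ for some open interval $I_c\ni c$.

Choose $N$ so large that every subinterval of $[-1,1]$ of length at most $\pi/N$ lies in some $I_c$. The set $\{\sin(N\phi)\le0\}$ is then a finite disjoint union of compact sets, each contained in some $\phi^{-1}(I_c)$. Using a partition of unity, glue the corresponding functions $v_c$ to the constant $1$. This gives a smooth $v>0$ that agrees with the appropriate $v_c$ near each piece.

The set where $A[v]$ is not negative definite is compact, and $\sin(N\phi)>0$ on it. Choose $b$ so that $b\sin(N\phi)>3$ there. ∎

Fix these $N$, $b$ and $v$. Define the odd function
$$s(q)=\eta-\delta F(\mu),\qquad F(\mu)=b\sin\!\big(N(\mu_1^3+\mu_2^3+\mu_3^3)\big),$$
and the *corrugated hysteresis*
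$$H=\{\pm1\},\qquad C=\{hs(q)\ge-\delta\},\qquad D=\{hs(q)\le-\delta\},\qquad h^+=-h.\tag{7}$$

**Theorem 7.** *There is $\delta_0>0$ with the following property. For every $\delta\in(0,\delta_0]$ and $k>0$, there are $c>0$ and a smooth static attitude law $\omega=\kappa(hq)$ with logic (7) such that:*

1. *$\omega=-kh\mu$ whenever $h\eta\ge\delta$;*
2. *every solution jumps at most once, and only at $t=0$;*
3. *under the transferred law, $\{\underline q=h\}$ is robustly GAS and $\frac d{dt}\|p\|^2\le-2c\|p\|^2$ along all flows. In particular, $\Gamma=1$.*

*Proof.* Let $K=\{s\ge-\delta\}\subset\mathcal S^3$. Since $s$ is odd, $C=\{hq\in K\}$. We construct a function with positive definite Hessian on $K$ whose negative gradient points into $K$.

For $\mu\neq0$, put
$$V(\mu)=\|\mu\|\,v\!\left(\frac{\mu}{\|\mu\|}\right),\qquad\tau=\frac{\delta\|\mu\|-\eta}{V(\mu)}.$$
Let $K_0=\{q\in K:\eta\le\delta\|\mu\|\}$. Both $K_0$ and $\{s=-\delta\}$ lie in the band $|\eta|\le(b+1)\delta$.

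*Step 1: choice of $\delta_0$.* Uniformly on the band, $\|\mu\|=1+O(\delta^2)$, $\tau=O(\delta)$ and
$$\nabla s=\nabla\eta+O(\delta),\qquad-V\nabla\tau=\nabla\eta-\delta\nabla\|\mu\|+\tau\nabla V=\nabla\eta+O(\delta).$$
Also, $\|\nabla\eta\|^2=1-\eta^2$. On $K_0$ we have $\delta F(\mu)\le\eta+\delta\le2\delta$. Hence, for all small $\delta$:

- (i) $(b+1)\delta\le1/2$;
- (ii) $\nabla\eta$, $\nabla s$ and $-\nabla\tau$ have pairwise positive inner products on the band;
- (iii) on $K_0$, $F(\mu/\|\mu\|)\le3$, so $A[v]<0$ at $\mu/\|\mu\|$.

*Step 2: the level sets of $\tau$ are strictly convex in $K_0$.* Let $\xi\neq0$ be tangent to $\mathcal S^3$ at $q\in K_0$, with $\mathrm d\tau(\xi)=0$. Let $\xi_T$ be the component of $\operatorname{Im}\xi$ orthogonal to $\mu$. If $\xi_T$ were zero, $\xi$ would be a multiple of $\nabla\eta$, which (ii) excludes. So $\xi_T\ne0$.

The function $V$ is homogeneous of degree one, so its Euclidean Hessian on $\xi$ is $A[v](\xi_T,\xi_T)/\|\mu\|$. The function $\tau$ is homogeneous of degree zero on $\mathbb R^4$, so its spherical and Euclidean Hessians agree on $\xi$. Differentiating $\tau V=\delta\|\mu\|-\eta$ twice along $\xi$ gives
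$$V\,\nabla^2\tau(\xi,\xi)=\frac{\delta\|\xi_T\|^2-\tau A[v](\xi_T,\xi_T)}{\|\mu\|}>0,$$
by (iii) and because $\tau\ge0$ on $K_0$. By Lemma 12, there is $\lambda>0$ such that $\nabla^2\tau+\lambda\,\mathrm d\tau\otimes\mathrm d\tau$ is positive definite on $K_0$.

*Step 3: the potential.* We use the standard device of composing with a rapidly growing function. Put $\theta(t)=e^{\lambda t-1/t}$ for $t>0$ and $\theta(t)=0$ otherwise, and let $W=\int_0^\tau\theta(t)\,dt$. This function vanishes near $q=1$, so it is smooth on $\mathcal S^3\setminus\{-1\}$. Where $\tau>0$,
$$\nabla^2W=\theta(\tau)\left[\nabla^2\tau+(\lambda+\tau^{-2})\,\mathrm d\tau\otimes\mathrm d\tau\right],$$
and $\nabla^2W=0$ elsewhere. Thus $\nabla^2W$ is positive semidefinite on $K$. It is positive definite on $K\cap\{\eta\le0\}$, since $\tau>0$ there.

On the other hand, $\nabla^2(1-\eta)=\eta I$ is positive definite where $\eta>0$. By Lemma 12, there are $a,c>0$ such that
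$$U=\tfrac k2(1-\eta)+aW\qquad\text{satisfies}\qquad\nabla^2U\ge cI\ \text{ on }K.$$
Modify $U$ near $-1\notin K$ to make it smooth everywhere.

*Step 4: the closed loop.* Set $\kappa(w)=-2w^*\nabla U(w)$. Where $\operatorname{Re}w\ge\delta$, we have $\nabla W=0$ and $\kappa(w)=-k\operatorname{Im}w$. This proves item 1.

The variable $w=hq$ flows along the vector field
$$-\nabla U=\tfrac k2\nabla\eta-a\theta(\tau)\nabla\tau.$$
By (ii), $s(w)$ has a strictly positive derivative when $s(w)=-\delta$. After a jump, $s(w)\ge\delta$. This proves item 2 and shows that maximal solutions are complete.

Within $K$, the term containing $\theta$ is supported in the band, and $h\eta\ge-1/2$ by (i). Using (ii) again,
$$\tfrac d{dt}(1-h\eta)\le-\tfrac k2(1-\eta^2)\le-\tfrac k4(1-h\eta).$$
Finally, by (3), $w'=hq'$ solves the variational equation of $\dot w=-\nabla U(w)$. Therefore
$$\tfrac d{dt}\|w'\|^2=-2\nabla^2U(w',w')\le-2c\|w'\|^2.$$
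Since $\|p\|=2\|w'\|$, the last two inequalities and Theorem 10 give item 3. ∎

**Remark 8.** The proof also establishes a geometric fact. There is a compact domain $K\subset\mathcal S^3$, arbitrarily close to a hemisphere, that carries a function with positive definite Hessian and whose interior covers the sphere together with that of $-K$. The constants $N$, $b$, $\delta_0$ and $c$ come from compactness, and we have not estimated them.

With three bits of memory, everything can be made explicit. Let $H$ consist of the four orthonormal quaternions
$$\tfrac12(1+\hat\imath+\hat\jmath+\hat k),\quad\tfrac12(1+\hat\imath-\hat\jmath-\hat k),\quad\tfrac12(1-\hat\imath+\hat\jmath-\hat k),\quad\tfrac12(1-\hat\imath-\hat\jmath+\hat k)$$
and their negatives. Put $e_h=2\operatorname{Re}h\in\{\pm1\}$. For $k>0$ and $\gamma\in(0,1/2)$, consider the transferred law
$$\underline\omega=-k\operatorname{Im}\!\big(h^*(\underline q-e_h)\big),\tag{8}$$
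with $C=\{\langle h,q\rangle\ge\gamma\}$, $D=\{\langle h,q\rangle\le\gamma\}$ and $h^+\in\arg\max_{\tilde h\in H}\langle\tilde h,q\rangle$.

**Theorem 9.** *Under (8), the set $\{\underline q=e_h\}$ is robustly GAS. Every solution jumps at most once, and only at $t=0$. Along flows, $\frac d{dt}\|p\|^2\le-k\gamma\|p\|^2$.*

*Proof.* Write $h^*q=\eta_h+\mu_h$, so that $\eta_h=\langle h,q\rangle$. By orthonormality, $\eta_h\ge1/2$ after a jump. The vector $m_h=e_h\operatorname{Im}h^*$ has norm $\sqrt3/2$, and
$$\dot\eta_h=\tfrac k2\langle\mu_h,\mu_h-m_h\rangle>0\qquad\text{when }|\eta_h|<1/2.$$
Hence the cap $\{\eta_h\ge\gamma\}$ is forward invariant under the flow, and no jump occurs at a positive time.

The dual part of (8) is $\omega'=-\frac k2(\eta_hp+\mu_h\times p)$. By (1),
$$\tfrac d{dt}\|p\|^2=-k\eta_h\|p\|^2\le-k\gamma\|p\|^2.$$
By (4), this also gives $\|\mathrm d\Phi_t\|\le e^{-k\gamma t/2}$ on the cap. The cap is geodesically convex and contains the equilibrium $e_h$ in its interior. So $\operatorname{dist}(q,e_h)$ decays at the same rate. This proves that the set is GAS, and Theorem 10 gives robustness. ∎

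## 6. Numerical values

The table evaluates the constants of Theorem 4 at three hysteresis parameters used in the simulations of [2], and in the limit $\delta\to1$. The entries come from the formulas and not from simulation.

| $\delta$ | 0.1 | 0.3 | 0.95 | $\to1$ |
|---|---|---|---|---|
| $\Gamma_1(\delta)$ | 1.005 | 1.048 | 3.203 | $\infty$ |
| $\Gamma_*(\delta)$ | 1.004 | 1.031 | 1.266 | 1.358 |

Both constants equal $1+\delta^2/2+O(\delta^3)$ as $\delta\to0$. For narrow hysteresis, the overshoot is therefore small, and the simple law (6) is optimal to leading order. For wide hysteresis, only laws that switch at positive times can keep the overshoot bounded.

## 7. Conclusion

For the hybrid laws considered here, the principle of transference preserves global asymptotic stability exactly when the linearizations at the targets are Hurwitz. What it loses under sign hysteresis is the monotone approach to the target position, and Theorem 4 determines this loss exactly. The loss can be removed by corrugating a narrow hysteresis band, or by using eight modes. It remains open how wide the hysteresis of a one-bit transferred law without overshoot can be.

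## Appendix

**Theorem 10** ([4, Theorems 14 and 17]). *Consider a hybrid system with closed flow and jump sets and a continuous flow map. Assume that the jump map is locally bounded, has a closed graph, and is nonempty on the jump set. If a compact set $\mathcal A$ is GAS, there is a class-$\mathcal{KL}$ function $\beta$ such that every solution $\zeta$ satisfies*
$$\operatorname{dist}(\zeta(t,j),\mathcal A)\le\beta\big(\operatorname{dist}(\zeta(0,0),\mathcal A),\,t+j\big).$$
*For each compact set of initial states and each $\Delta>0$, the same bound plus $\Delta$ holds under all sufficiently small measurement and modeling perturbations.*

**Theorem 11** (spherical isoperimetric inequality [15]). *If an open set $E\subset\mathcal S^3$ has half the volume of $\mathcal S^3$, then the two-dimensional Hausdorff measure of $\partial E$ is at least $4\pi$.*

**Lemma 12** (a form of Finsler's lemma). *Let $P$ and $Q$ be continuous functions on a compact space, with $Q\ge0$ and with $P>0$ wherever $Q=0$. Then $P+\alpha Q>0$ for all large $\alpha$.*

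*Proof.* On the compact set $\{P\le0\}$, the function $P$ is bounded and $Q$ is bounded away from zero. ∎
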